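\documentclass{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\BTD}{\mathit{BTD}}
\newcommand{\TD}{\mathit{TD}}
\newcommand{\Expected}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}

\title{An Invariance Theorem for Biased Teaching\\ with Countable Concept Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of examples needed to teach a concept depends on the {\em learning bias} shared by teacher and learner, and a tiny change in the bias can alter it by any amount. We prove that teaching nevertheless has an invariance theorem. Given biases $w_1,w_2,\dots$ on a countable class and positive factors with $\sum_i 1/a_i\le 1$, there is one bias under which every concept that needs $t$ examples under $w_i$ needs at most $4a_i(t+1)$. Apart from the constant $4$, these factors are best possible, already for regular languages. For every countable class and sampling distribution, the same method gives the least expected biased teaching dimension over all biases, up to a factor $\eu$ and an additive constant. For Turing machines, we construct a universal machine whose program-size bias is, up to constants, as good for teaching as that of every machine with primitive recursive overhead in program length. The usual universal prior lacks this property. For finite-state machines, teacher and learner are computable when the given biases come from effectively listed complexity measures.
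\end{abstract}

\section{Introduction}

A learner that faces infinitely many concepts needs a bias, and any theory built on a bias has to explain why that one was chosen. For compression and prediction there is a classical answer. By the invariance theorem of Solomonoff and Kolmogorov, one language is as concise as any other up to an additive constant, and one prior predicts as well as any member of a countable family up to a bounded loss \cite{LV}. This is what allows us to speak of the complexity of an object without naming a language.

Machine teaching has lacked such an answer. Here a teacher picks the examples, and the cost of a concept is the number of examples that the learner needs \cite{SM,GK}. Hern\'andez-Orallo and Telle \cite{HT} gave the learner a prior over an infinite class, the {\em learning} bias, and called the resulting cost the biased teaching dimension ($\BTD$). They averaged it over a second distribution, the {\em sampling} bias, and found finite averages for particular biases based on program length and on the number of states of an automaton (see also \cite{HT2}). Their work raises two general questions. Can the cost of teaching be made independent of the complexity measure that one happens to choose? And how broad can a sampling distribution be, in entropy or otherwise, before the expected cost becomes infinite?

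Earlier work approaches these questions from two sides. One line fixes a notion of simplicity and studies the number of examples that it requires \cite{Balbach}, or their total size \cite{THF}. The other optimises the learner's preferences for the worst concept of a given class. This leads to the recursive and the preference-based teaching dimensions \cite{ZLHZ,DFSZ,GRSZ,Mansouri}. The worst case is infinite for regular languages and for Turing machines, so it cannot tell a good bias for these classes from a bad one. To our knowledge, neither line provides a bias that competes with arbitrary given biases on every single concept.

The usual proof of invariance, which mixes the priors, does not work here. A mixture preserves probabilities up to a constant, but the cost of teaching depends on {\em which} concepts are ranked above the target. We will see that the universal prior needs exponentially many examples for most one-word languages of certain lengths, although the class of one-word languages on its own can be taught with one example each.

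Our main observation is that examples can be shared among biases, much as time is shared among programs in Levin's universal search \cite{Levin}. If a family of concepts is easy to teach, then a few examples either single out one of its members or exclude the whole family. In the second case we move on to the next family. This leads to the following contributions:

\begin{itemize}
\item We characterise, for every countable class, the numbers of examples that a bias can guarantee for all concepts simultaneously. The characterisation loses a factor $4$, and this loss is unavoidable (Theorem~\ref{thm:budget} and Proposition~\ref{prop:four}).
\item We prove the invariance theorem: countably many biases can be replaced by one, at the price of factors $4a_i$ with $\sum_i1/a_i\le1$ (Theorem~\ref{thm:inv}). Conversely, factors that always work must satisfy this Kraft inequality, even if additive constants are allowed (Theorem~\ref{thm:kraft}).
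\item We give a necessary and sufficient condition for a sampling distribution on a countable class to have finite expected $\BTD$ under some learning bias (Theorem~\ref{thm:exp}).
\item We construct a universal Turing machine that is optimal for teaching, up to constants, against all machines of primitive recursive overhead (Theorem~\ref{thm:utm}). Some restriction on the competitors is necessary (Proposition~\ref{prop:diag}).
\item For regular languages and effectively listed complexity measures we obtain a computable teacher and learner. We also obtain a measure of teaching complexity for regular languages that is canonical up to a constant factor (Theorem~\ref{thm:fsm}).
\end{itemize}

\section{Budgets for countable concept classes: learning bias}\label{sec:budgets}

A concept is a function $c:X\to\{0,1\}$ on an instance space $X$, which we identify with a subset of $X$. Throughout, $C$ is a nonempty countable class of concepts. An example of $c$ is a pair $\langle x,c(x)\rangle$, and it {\em excludes} the concepts that label $x$ differently. For a class $F$ and an example set $S$, let $F[S]$ consist of the members of $F$ consistent with $S$. The teaching dimension of $c\in F$ is
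\[ \TD(c,F)\triangleq\min\{|S| : F[S]=\{c\}\}. \]
A {\em bias} is a probability distribution $w$ that is positive on all of $C$. The learner identifies $c$ when $c$ is the only most probable consistent concept, so the biased teaching dimension of \cite{HT} is
\[ \BTD_w(c)=\TD\bigl(c,\{c'\in C: w(c')\ge w(c)\}\bigr). \]
Further examples of $c$ never change this learner's answer. Hence every bias meets the condition of Goldman and Mathias against coding tricks \cite{GM}.

To see how unstable this quantity is, take the empty set and the $N$ singletons over $N$ instances, with a nearly uniform bias. If the empty set is slightly more probable than the rest, no concept needs more than one example. If it is slightly less probable, it needs $N$.

We therefore put probabilities aside and study the guarantees that a teacher can give. A {\em budget} is a function $f:C\to\{0,1,2,\dots,\infty\}$. For $H\subseteq C$, define
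\[ r(H)\triangleq\sup_{F}\ \min_{c\in F}\TD(c,F), \]
where $F$ ranges over the nonempty finite subclasses of $H$, and put $r(\emptyset)=-1$. For finite $H$ this is the recursive teaching dimension \cite{DFSZ}. We use two properties of budgets:
\begin{itemize}
\item $f$ is {\em feasible} if every nonempty finite $F\subseteq C$ contains a concept $c$ with $\TD(c,F)\le f(c)$.
\item $f$ is {\em admissible} if $r(\{c: f(c)\le t\})\le t$ for every integer $t\ge0$.
\end{itemize}
Feasible budgets are admissible, and both properties are preserved when values are raised. Admissibility asks much less. It looks at each level $t$ separately, ignores all concepts above that level, and lets different levels rely on incompatible preferences.

The first lemma is essentially an observation of Gao et al.\ \cite{GRSZ}.

\begin{lemma}\label{lem:nec}
For every bias $w$, the budget $\BTD_w$ is feasible.
\end{lemma}

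\begin{proof}
Given $F$, take $c\in F$ of least weight. A teaching set for $c$ must exclude all the other members of $F$.
\end{proof}

The same proof applies when the learner's preference is an arbitrary strict partial order, as in \cite{GRSZ}. We take a member of $F$ that is not preferred to any other.

The next lemma is the central step. As in the upper bounds on recursive teaching in \cite{MSWY,CCT}, we choose examples first and find out only at the end which concept they teach.

\begin{lemma}\label{lem:merge}
Let $H_0,H_1,\dots\subseteq C$, and let $b_0,b_1,\dots$ be nonnegative integers with $r(H_j)<b_j$. Put $g(c)=b_0+\dots+b_j-1$, where $j$ is least with $c\in H_j$, and $g(c)=\infty$ if there is no such $j$. Then $g$ is feasible. In particular,
\begin{equation}\label{eq:union}
r(H_0\cup\dots\cup H_m)<b_0+\dots+b_m .
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be finite and nonempty. If some member has $g=\infty$ we are done, so assume $F\subseteq H_0\cup\dots\cup H_m$. We grow an example set $S$, initially empty, and keep the following invariant before step $j$:
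\begin{quote}
$|S|\le b_0+\dots+b_{j-1}$, and $F[S]$ is nonempty and disjoint from $H_0\cup\dots\cup H_{j-1}$.
\end{quote}
At step $j$, let $G=F[S]\cap H_j$. If $G$ is empty, we leave $S$ unchanged. Otherwise, since $r(H_j)<b_j$, there are $c\in G$ and a set $S'$ of at most $b_j-1$ examples with $G[S']=\{c\}$. There are two cases.

If $F[S\cup S']=\{c\}$, we stop. By the invariant, $j$ is least with $c\in H_j$, so $\TD(c,F)\le g(c)$.

Otherwise $F[S\cup S']$ contains some $d\ne c$. Choose $x$ with $d(x)\neq c(x)$, and add $S'$ and $\langle x,d(x)\rangle$ to $S$. These are at most $b_j$ examples. They exclude all of $G$ and keep $d$, so the invariant holds again.

The invariant cannot hold after step $m$, so the process stops.
\end{proof}

We now pass from finite subclasses to a prior on the whole class. Transfers of this kind are known for the colouring number of graphs \cite{EH} and for sample compression \cite{BL}. A limit of finite orders would not be enough for us, since under a prior every concept has only finitely many concepts above it.

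\begin{lemma}\label{lem:order}
If $g$ is feasible, then some bias $w$ has $\BTD_w(c)\le g(c)+2$ for all $c\in C$.
\end{lemma}

\begin{proof}
Let $A_1\subseteq A_2\subseteq\cdots$ be finite classes with union $C$. Write $x\sim_n y$ if every member of $A_n$ gives $x$ and $y$ the same label. Let $B_n$ consist of the concepts in $C$ that are constant on each class of $\sim_n$, that is, the Boolean combinations of $A_n$ that lie in $C$. The classes $B_n$ are finite and nested, and their union is $C$. Put $B_0=\emptyset$, and call $B_n\setminus B_{n-1}$ the $n$th batch.

We order each batch from the back. While a nonempty part $F$ of it is unplaced, we give the last free position to some $c\in F$ with $\TD(c,F)\le g(c)$. We then concatenate the batches and let $w$ decrease strictly along the resulting list.

A concept $c$ in batch $n$ needs at most $g(c)$ examples to exclude the earlier members of its batch. If $n\ge2$, there are also instances $x\sim_{n-1}y$ with $c(x)\ne c(y)$. These two examples exclude all of $B_{n-1}$.
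\end{proof}

\begin{theorem}\label{thm:budget}
Let $f$ be a budget on a countable class. If some bias has $\BTD_w\le f$, then $f$ is admissible. Conversely, if $f$ is admissible, then $4\max\{f,1\}-2$ is feasible, and some bias has
\[ \BTD_w(c)\le 4\max\{f(c),1\}\qquad\text{for all } c . \]
\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem:nec}. For the converse, apply Lemma~\ref{lem:merge} with $H_j=\{c:f(c)<2^j\}$ and $b_j=2^j$. If $j$ is least with $c\in H_j$, then $2^{j-1}\le\max\{f(c),1\}$. So $g(c)=2^{j+1}-2\le4\max\{f(c),1\}-2$. Now apply Lemma~\ref{lem:order}.
\end{proof}

As an illustration, Hu et al.\ \cite{HWLW} proved that a finite class of VC dimension $d$ has recursive teaching dimension at most $40d^2$. Suppose that $C$ is the union of a chain $H_1\subseteq H_2\subseteq\cdots$ with finite VC dimensions $d_j\ge1$. Then $f(c)=\min\{40d_j^2: c\in H_j\}$ is admissible. So one bias teaches every member of every $H_j$ with at most $160d_j^2$ examples, a counterpart for teaching of structural risk minimisation.

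\section{One bias in place of many: invariance}\label{sec:inv}

The advantage of admissible budgets is that they can be combined.

\begin{lemma}\label{lem:min}
Let $f_1,f_2,\dots$ be finitely or countably many admissible budgets, and let $a_i>0$ satisfy $\sum_i1/a_i\le1$. Then $f=\min_i\lfloor a_i(f_i+1)\rfloor$ is admissible, and $f\ge1$.
\end{lemma}

\begin{proof}
Each $a_i$ is at least $1$, so $f\ge1$. Fix $t$, and put $b_i=\lfloor(t+1)/a_i\rfloor$ and $H_i=\{c:f_i(c)<b_i\}$. Then $r(H_i)<b_i$ and $\sum_ib_i\le t+1$. In particular, only finitely many $H_i$ are nonempty. If $f(c)\le t$, then $a_i(f_i(c)+1)<t+1$ for some $i$, and so $c\in H_i$. By Eq.~\ref{eq:union}, $r(\{c:f(c)\le t\})<t+1$.
\end{proof}

\begin{theorem}[Invariance]\label{thm:inv}
Let $w_1,w_2,\dots$ be finitely or countably many biases on a countable class $C$, and let $a_i>0$ satisfy $\sum_i1/a_i\le1$. There is a bias $w$ such that
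\[ \BTD_w(c)\le4a_i\bigl(\BTD_{w_i}(c)+1\bigr)\qquad\text{for all } i \text{ and all } c\in C . \]
\end{theorem}

\begin{proof}
The budgets $f_i=\BTD_{w_i}$ are admissible by Lemma~\ref{lem:nec}. Apply Lemma~\ref{lem:min} and then Theorem~\ref{thm:budget}.
\end{proof}

The proof only uses admissibility, so the competitors may be stronger than biases on $C$. Competitor $i$ may be a specialist that knows the target to lie in a subclass $C_i$, and uses any partial order of preference there. Its budget, extended by $\infty$ outside $C_i$, is admissible. The learner with bias $w$ matches every specialist on its own subclass, up to the same factors, without being told the subclass.

For description length, universality costs an additive constant. We now show that for teaching the cost is multiplicative. Both of our lower bounds come from one construction, which turns a covering problem into a concept class.

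Let $V$ be a finite set of {\em kinds}, together with a nonempty finite set of {\em keys}. A key $k$ has an owner $o(k)\in V$, a scope $V_k\subseteq V$ containing its owner, and an integer length $t_k\ge1$. A kind $u$ {\em may use} $k$ if $u=o(k)$ or $u\notin V_k$. Let $\tau(u)$ be the least total length of a set of keys that $u$ may use and whose scopes cover $V$. If there is no such set, $\tau(u)=\infty$.

\begin{lemma}\label{lem:keys}
For every integer $R\ge1$ there is a class $F$ on finitely many instances, partitioned into nonempty parts $F_u$ for $u\in V$, such that:
\begin{enumerate}
\item[(a)] for each key $k$, every $c\in F_{o(k)}$ has $t_k$ positive examples that exclude all other concepts whose kind is in $V_k$;
\item[(b)] every $c\in F_u$ has $\TD(c,F)\ge\min\{R,\tau(u)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N$ be large. The instances form disjoint blocks $X_{k,j}$ of size $t_k$, one for each key $k$ and each $1\le j\le N$, and there are $N$ spare instances. Kind $u$ has concepts $c_{u,1},\dots,c_{u,N}$. We label the spare instances uniformly at random, and choose the pattern of $c_{u,i}$ on $X_{k,j}$ as follows, with all choices independent:
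\begin{itemize}
\item if $(u,i)=(o(k),j)$, it is all ones;
\item otherwise, if $u\in V_k$, it is uniform among the patterns other than all ones;
\item if $u\notin V_k$, it is uniform among all patterns.
\end{itemize}
Property (a) always holds, using the block $X_{k,j}$ for $c_{o(k),j}$.

Say that an example set $S$ {\em opens} $k$ if it labels a whole block $X_{k,j}$ positively. Fix a non-contradictory $S$ with $|S|\le R$, and a kind $u$ outside the scope of every key that $S$ opens. For at least $N-R$ indices $i$, the set $S$ meets no block with second index $i$. Take such an $i$. On each block that $S$ meets, some pattern available to $c_{u,i}$ agrees with $S$. Indeed, all ones is the only pattern that can be unavailable, and then $u\in V_k$, so $S$ does not force it. Hence $c_{u,i}$ is consistent with $S$ with probability at least $p=2^{-R\max_kt_k}$, independently for different $i$.

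Splitting these indices into two halves, we see that fewer than two of the concepts are consistent with $S$ with probability at most $2(1-p)^{\lfloor(N-R)/2\rfloor}$. The number of pairs $(S,u)$ is polynomial in $N$. Also, two given concepts agree on the spare instances with probability $2^{-N}$. So for large $N$ we can fix an outcome in which all concepts are distinct and every such pair $(S,u)$ leaves at least two consistent concepts.

Now let $F[S]=\{c\}$ with $c\in F_u$ and $|S|\le R$. By our choice, the scopes of the keys opened by $S$ cover $V$. The kind $u$ may use each of these keys, because $c$ is all ones on one of its blocks. The blocks are disjoint, so $|S|\ge\tau(u)$.
\end{proof}

\begin{theorem}[Kraft inequality for teaching]\label{thm:kraft}
Let $X$ be infinite, and let the countable class $C$ contain all finite subsets of $X$. There are biases $w_1,w_2,\dots$ on $C$ with the following property. If a bias $w$ and constants $a_i>0$ and $\beta_i$ satisfy
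\[ \BTD_w(c)\le a_i\,\BTD_{w_i}(c)+\beta_i\qquad\text{for all } i\le m \text{ and all } c\in C, \]
then $\sum_{i\le m}1/a_i\le1$.
\end{theorem}

\begin{proof}
For each finite tuple $\mathbf t=(t_1,\dots,t_m)$ of positive integers, take kinds $1,\dots,m$, and give kind $i$ one key, of scope $\{i\}$ and length $t_i$. Lemma~\ref{lem:keys} with $R=\sum_it_i$ gives a class $F^{\mathbf t}$ in which every concept has teaching dimension at least $\sum_it_i$. Place these classes on disjoint finite subsets of $X$, with label $0$ elsewhere. All their concepts are nonempty, so we get disjoint subclasses of $C$.

Put $g_i(c)=t_i$ if $c$ has kind $i$ in $F^{\mathbf t}$, and $g_i(c)=\infty$ for all remaining concepts. In the first case, the $t_i$ positive examples from Lemma~\ref{lem:keys}(a) exclude every other concept with finite $g_i$. So $g_i$ is feasible, and Lemma~\ref{lem:order} gives a bias $w_i$ with $\BTD_{w_i}\le g_i+2$.

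Now let $w$ be as in the statement, and take $t_i=\lceil L/a_i\rceil$ for $i\le m$. By Lemma~\ref{lem:nec}, some $c\in F^{\mathbf t}$ has $\BTD_w(c)\ge\sum_it_i$. If its kind is $j$, then
\[ L\sum_{i\le m}\frac1{a_i}\le\BTD_w(c)\le a_j(t_j+2)+\beta_j\le L+\max_{i\le m}(3a_i+\beta_i). \]
Divide by $L$ and let $L\to\infty$.
\end{proof}

The theorem applies to the regular languages and to the computable concepts. Even with two biases, one of the factors must be at least $2$. The same construction shows that Theorem~\ref{thm:budget} has the right constant. Its recurrence is modelled on the lower bound for online bidding \cite{CKNY}.

\begin{proposition}\label{prop:four}
For all $a<4$ and all $\beta$ there is a finite class with an admissible budget $f\ge1$ such that every bias has $\BTD_w(c)>af(c)+\beta$ for some $c$.
\end{proposition}

\begin{proof}
Fix $\alpha$ with $\max\{a,1\}<\alpha<4$. We define numbers $P(j)$ and {\em good} pairs of integers $(j,t)$, with $1\le j\le t$, by induction on $j$. Let $P(j)$ be the least sum of second entries in a family of good pairs $(i,t)$ with $i<j$ whose intervals $[i,t]$ cover the integers $1,\dots,j-1$. Thus $P(1)=0$, and $P(j)=\infty$ if there is no such family. Call $(j,t)$ good if $P(j)+t\le\alpha j$. Removing the pairs with first entry $j$ from a family for $j+1$ shows that $P$ is nondecreasing.

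We claim that $P(n)=\infty$ for some $n$. Suppose not. For $j\ge2$, an optimal family contains a good pair $(i,t)$ with $i\le j-1\le t$. Its pairs with first entry below $i$ form a family for $i$. Conversely, adding $(i,t)$ to any family for $i$ gives a family for $j$. Hence
\[ P(j)=P(i)+t\le\alpha i . \]
It follows that $\lambda=\liminf_jP(j)/j$ lies in $[0,\alpha]$, and that $i\ge(j-1)/\alpha$ tends to infinity with $j$. For every $\eta>0$ and all large $j$, we therefore have $P(i)/P(j)\ge P(i)/(\alpha i)\ge(\lambda-\eta)/\alpha$, and so
\[ j-1\le t=P(j)-P(i)\le P(j)\Bigl(1-\frac{\lambda-\eta}{\alpha}\Bigr). \]
Divide by $j$, follow a subsequence on which $P(j)/j\to\lambda$, and let $\eta\to0$. We get $1\le\lambda(1-\lambda/\alpha)\le\alpha/4$, a contradiction.

Fix $n$ with $P(n)=\infty$. Every good pair $(i,t)$ has $P(i)<\infty$, so $i<n$. It also has $t<n$, since otherwise $P(n)\le P(i)+t$.

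Take kinds $1,\dots,n$ and an integer $L\ge\max\{1,\beta/(\alpha-a)\}$. For $1\le j\le t\le n$, create a key $(j,t)$ with owner $j$ and length $Lt$. Its scope is $[j,t]$ if the pair is good, and $[j,n]$ otherwise. Let $F$ be the class of Lemma~\ref{lem:keys} with $R=4Ln$, and put $f(c)=Lu$ for $c\in F_u$.

This budget is admissible. In a nonempty subclass whose kinds are at most $t\le n$, a concept of the least kind $j$ is singled out by the $Lt$ examples of the key $(j,t)$.

Finally, consider a cover by keys that $u$ may use. To cover $n$, it must contain a key that is not good. Let $(j,t)$ be such a key with least $j$. Then $j\ge u$, as otherwise $u$ would lie in its scope without owning it. The kinds below $j$ are covered by good keys with owners below $j$. So the total length is at least $L(P(j)+t)>L\alpha j\ge L\alpha u$. Thus every $c\in F$ has $\TD(c,F)>\alpha f(c)\ge af(c)+\beta$, and Lemma~\ref{lem:nec} completes the proof.
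\end{proof}

\section{The least expected teaching dimension: sampling bias}\label{sec:sampling}

Now let the target be drawn from a probability distribution $v$ on $C$, which need not have full support. The expected cost is
\[ \Expected_v[\BTD_w(C)]=\sum_{c\in C}v(c)\,\BTD_w(c). \]
In \cite{HT}, $w$ and $v$ are derived from the same complexity measure. We ask for the best $w$, whether or not it ranks the concepts as $v$ does. The answer can be read from the finite subclasses. Define
\[ \varepsilon_t\triangleq\inf\{v(C\setminus F): F\subseteq C\text{ finite},\ r(F)\le t\},\qquad \Lambda(v)\triangleq\sum_{t=0}^\infty\varepsilon_t . \]
So $\varepsilon_t$ is the mass that must be discarded to bring the recursive teaching dimension down to $t$.

\begin{theorem}\label{thm:exp}
For every countable class $C$ and every distribution $v$ on $C$,
\[ \Lambda(v)\ \le\ \inf_w\,\Expected_v[\BTD_w(C)]\ \le\ \eu\,(\Lambda(v)+1). \]
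In particular, some learning bias has finite expected $\BTD$ if and only if $\Lambda(v)<\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nec}, every finite subclass of $\{c:\BTD_w(c)\le t\}$ has $r\le t$. Hence $v(\{c:\BTD_w(c)>t\})\ge\varepsilon_t$. Summing over $t$ gives the lower bound.

For the upper bound, assume $\Lambda(v)<\infty$. We use geometric thresholds with a random offset, as in randomised bidding \cite{CKNY}. Put $\delta(x)=1$ for $0<x<1$, and $\delta(x)=\varepsilon_{\lfloor x\rfloor-1}$ for $x\ge1$. Fix $\theta\in[0,1)$ and $\eta>0$, and let $b_j=\lfloor\eu^{j+\theta}\rfloor$ for $j\ge0$. Choose finite classes $H_j$ with
\[ r(H_j)<b_j\qquad\text{and}\qquad v(C\setminus H_j)\le\delta(\eu^{j+\theta})+\frac{\eta}{2^{j+1}b_{j+1}} . \]
Lemmas~\ref{lem:merge} and~\ref{lem:order} give a bias with $\BTD_w\le g+2$. For $j\ge1$, the term $b_j$ contributes to $g(c)$ only if $c\notin H_{j-1}$. Therefore
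\begin{align*}
\Expected_v[\BTD_w(C)]&\le1+b_0+\sum_{j\ge1}b_j\,v(C\setminus H_{j-1})\\
&\le1+\eta+\sum_{j\ge0}\eu^{j+\theta}\,\delta(\eu^{j+\theta-1}).
\end{align*}
The average of the last sum over $\theta\in[0,1)$ is
\[ \int_0^\infty\eu^s\,\delta(\eu^{s-1})\,ds=\eu\int_{1/\eu}^\infty\delta(x)\,dx=\eu-1+\eu\,\Lambda(v). \]
Choose $\theta$ for which the sum is at most its average, and let $\eta\to0$.
\end{proof}

Entropy does not appear in this criterion. In fact it is no obstacle in any infinite class, even if we insist that the two biases coincide.

\begin{proposition}\label{prop:entropy}
Let $C$ be countably infinite, let $p_1>p_2>\cdots>0$ have sum $1$, and let $\eta>0$. The concepts can be listed as $c_1,c_2,\dots$ so that $w(c_n)=v(c_n)=p_n$ gives $\Expected_v[\BTD_w(C)]\le2+\eta$.
\end{proposition}

\begin{proof}
A decreasing summable sequence has $np_n\to0$. So there is an infinite set $I$ of positions with $\sum_{n\in I}np_n\le\eta$. At a position $n\in I$, place the first unused concept in a fixed enumeration of $C$. It needs fewer than $n$ examples, and this rule ensures that every concept is placed. At any other position, place a concept that is not among the finitely many Boolean combinations of its predecessors. It needs at most two examples, as in Lemma~\ref{lem:order}.
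\end{proof}

Taking $p_n$ proportional to $1/(n\log^2(n+1))$ gives infinite Shannon entropy. Almost all of the mass then sits on a subclass that is easy to teach. So high entropy does not guarantee that a sample reflects the difficulty of its class.

\section{Invariance for universal languages (TMs)}\label{sec:TM}

Let $X$ be the set of binary words, let $\varphi_1,\varphi_2,\dots$ be a standard numbering of the partial computable functions from $X$ to $\{0,1\}$, and let $C$ consist of the total ones. A {\em machine} is a partial computable function $M(p,x)$ with values in $\{0,1\}$. Let $K_M(c)$ be the length of a shortest binary program $p$ with $M(p,\cdot)=c$, and put
\[ \BTD_M(c)\triangleq\TD\bigl(c,\{c'\in C:K_M(c')\le K_M(c)\}\bigr), \]
with value $\infty$ if $c$ has no program. This budget is feasible by the proof of Lemma~\ref{lem:nec}. We call $M$ a universal Turing machine (UTM) if its programs form a prefix-free set and a program for $\varphi_e$ can be computed from $e$. Then $\BTD_M$ is the biased teaching dimension for the bias proportional to $2^{-K_M}$, as in \cite{HT}.

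The obvious candidate for a best machine is one that is optimal for program length, so that $K_M$ is the prefix complexity $K$. It fails badly, and so does every prior that dominates it.

\begin{proposition}\label{prop:occam}
Let $w(c)\ge\gamma\,2^{-K(c)}$ for some $\gamma>0$ and all $c\in C$. Then $\BTD_w(\{x\})\ge2^{n-1}$ for all but a fraction $O(n^22^{-n})$ of the words $x$ of length $3n$.
\end{proposition}

\begin{proof}
Let $q=2^n$, and read the words of length $3n$ as the polynomials of degree at most $2$ over $\mathbb F_q$. The concept $D_{s,z}=\{y:y(s)=z\}$ has complexity at most $2n+2\log_2n+O(1)$. So its weight is at least $\gamma'/(nq)^2$ for a constant $\gamma'>0$. At most $(nq)^2/\gamma'$ of the $q^3$ singletons have weight above this bound. For any other $x$, a teaching set for $\{x\}$ must contain a negative example from each of the $q$ sets $D_{s,x(s)}$. A word $y\ne x$ lies in at most two of these sets.
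\end{proof}

We will show that a different UTM does have an optimal bias. The construction in Section~\ref{sec:budgets} needs to know which programs are total and which are equivalent. A machine cannot decide this. It can, however, list programs for every possible answer, arranged so that wrong answers do no harm.

A {\em test} is an algorithm that may ask whether arithmetical $\Pi_2$ sentences are true, and that halts on every input whatever answers it receives. This is a truth-table reduction to $\emptyset''$. A test can ask about totality and equivalence of programs, and, by negation, about $\Sigma_2$ sentences. By K\"onig's lemma it has finitely many runs on each input, so we can compute in advance all the sentences that it might ask. A budget $f$ is {\em testable} if some test, given $(e,t)$ with $\varphi_e$ total and given truthful answers, decides whether $f(\varphi_e)\le t$.

\begin{lemma}\label{lem:utm}
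If $f$ is admissible and testable, then there is a UTM $U$ with $\BTD_U\le4\max\{f,1\}$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:budget}, $g=4\max\{f,1\}-2$ is feasible. We follow the proof of Lemma~\ref{lem:order}, with $A_n$ the set of total functions among $\varphi_1,\dots,\varphi_n$. For each $I\subseteq\{1,\dots,n\}$ and each Boolean function on $\{0,1\}^I$, form the program that evaluates $\varphi_e(x)$ for all $e\in I$ and then applies that function. Let $E_n$ be this finite set of programs, and let $E_0=\emptyset$. The total members of $E_n$ compute exactly the concepts of $B_n$.

The following test lists batch $n$ in the required order. It finds the total members of $E_n$, and removes duplicates and those equivalent to a member of $E_{n-1}$. It asks which joint label patterns the remaining programs take on some instance. These patterns determine $\TD(c,F)$ for every part $F$ of the batch. It then orders the batch from the back, using the test for $f$ to check whether $\TD(c,F)\le g(c)$. If false answers make any step impossible, it returns the empty list. In all cases, it returns a list of members of $E_n$.

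We now build a computable list $\psi_1,\psi_2,\dots$ in stages. At stage $n$, let $Q_n$ be the finite set of sentences that this test might ask. Go through all subsets $\Gamma\subseteq Q_n$, larger subsets first. Run the test with exactly the members of $\Gamma$ declared true, and append the programs that it returns, each with a guard. On the $y$th word, the guard first searches for a witness $z$ to $\rho(y,z)$, for every sentence $\forall y\,\exists z\,\rho(y,z)$ in $\Gamma$. At the end of the stage, append $\varphi_n$.

A guard has no effect if all sentences of $\Gamma$ are true, and otherwise it makes the program non-total. Let $\Gamma^*$ be the set of true sentences in $Q_n$. Every subset treated before $\Gamma^*$ is different from it and at least as large. So it contains a false sentence and contributes no concept. The subset $\Gamma^*$ contributes batch $n$ in the required order. Every total function appended later in the stage lies in $B_n$, and by induction it has already appeared. Hence the first occurrences of the concepts are in the order of Lemma~\ref{lem:order}.

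Put $U(1^j0,x)=\psi_j(x)$. The position at which stage $e$ appends $\varphi_e$ is computable, so $U$ is a UTM. Its program lengths induce the required order, so $\BTD_U\le g+2$.
\end{proof}

Say that $M$ has {\em primitive recursive overhead} if $K_M(\varphi_e)\le h(e)$ for some primitive recursive $h$ and all total $\varphi_e$. This covers every length-optimal machine, and also its recodings by Elias codes of the kind used in \cite{HT}. A subclass of $C$ is {\em listable} if it is given by a computable sequence of total programs. A sampling distribution is {\em computable} if it is given by a computable sequence of pairwise inequivalent total programs, with uniformly computable probabilities of sum $1$.

\begin{theorem}\label{thm:utm}
There is a UTM $U$ with the following properties.
\begin{enumerate}
\item[(a)] For every machine $M$ of primitive recursive overhead there is a constant $a_M$ such that $\BTD_U(c)\le a_M(\BTD_M(c)+1)$ for all $c\in C$.
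\item[(b)] $\BTD_U$ is bounded on every listable class $H$ with $r(H)<\infty$. This includes every listable class that has bounded teaching sets under some order of preference.
\item[(c)] For every computable sampling distribution $v$, if any bias has finite expected $\BTD$, then $\Expected_v[\BTD_U(C)]<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We list admissible budgets $f_1,f_2,\dots$ of two types, testable uniformly in the index.

The first type has a budget for each machine $M$ and each primitive recursive $h$. Its value at $c$ is $\BTD_M(c)$ if $K_M(c)\le h(e_c)$, where $e_c$ is the least index of $c$, and is $\infty$ otherwise. It is admissible because it is at least $\BTD_M$. Given an index of $c$, a test finds $e_c$ by equivalence questions. It asks which $M$-programs of length at most $h(e_c)$ are total, and which compute $c$. If one of them computes $c$, the test now has programs for all the concepts that must be excluded. Whether $t$ examples exclude them is a $\Sigma_1$ question.

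The second type has a budget for each $\Sigma_2$ set $W$ of pairs $(e,t)$. Put
\[ f_W(c)=\min\{t:(e,t)\in W\text{ for some $e$ with }\varphi_e=c\}, \]
with $\min\emptyset=\infty$. Call $W$ {\em sound} if all its programs are total and $f_W$ is admissible. The budget is $f_W$ if $W$ is sound, and identically $\infty$ otherwise.

Soundness is a $\Pi_2$ property. It says the following for every nonempty finite list of pairs. If the pairs lie in $W$ (a $\Sigma_2$ premise), then their programs are total ($\Pi_2$). If, in addition, every two of the programs disagree somewhere (a $\Sigma_1$ premise), then one of them is separated from the others by at most $t$ examples, where $t$ is the largest second entry ($\Sigma_1$). Moreover, for sound $W$ and total $\varphi_e$, the statement $f_W(\varphi_e)\le t$ is $\Sigma_2$, because equality of total functions is $\Pi_1$. So this budget is testable.

By Lemma~\ref{lem:min}, $f=\min_i2^i(f_i+1)$ is admissible. It is testable, since only indices with $2^i\le t$ matter for $f(c)\le t$. Lemma~\ref{lem:utm} gives a UTM with $\BTD_U\le2^{i+2}(f_i+1)$ for all $i$. The first type of budget proves (a). For (b), let $W$ pair each listed program of $H$ with the number $r(H)$. The second sentence of (b) follows from the remark after Lemma~\ref{lem:nec}.

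For (c), Theorem~\ref{thm:exp} gives $\Lambda(v)<\infty$. For each $j\ge0$, compute an initial part of the list for $v$ with mass at least $1-4^{-j}$. With an oracle for the halting problem we can find its label patterns, and hence the value of $r$ on each of its subsets. Among the subsets with $r<2^j$, choose $H_j$ with mass within $4^{-j}$ of the largest. Then $v(C\setminus H_j)\le\varepsilon_{2^j-1}+2\cdot4^{-j}$.

Let $W$ pair the programs of each $H_j$ with $2^{j+1}$. This set is enumerable with the oracle, so it is $\Sigma_2$. It is sound by Eq.~\ref{eq:union}. Since $\varepsilon_t$ is nonincreasing, $\sum_j2^j\varepsilon_{2^j-1}\le2\Lambda(v)$. Therefore
\[ \Expected_v[f_W]\le2+\sum_{j\ge0}2^{j+1}v(C\setminus H_j)<\infty, \]
and (c) follows.
\end{proof}

By Proposition~\ref{prop:occam}, a length-optimal machine has none of these three properties. The singletons form a listable class with $r=1$, so (b) fails. Giving each singleton of length $3n$ a probability proportional to $n^{-2}2^{-3n}$ shows that (c) fails. For (a), take the machine $M$ with programs $01^{|x|}0x$ for $\{x\}$ and $1^e0$ for $\varphi_e$. One example excludes all other singletons, so $\BTD_M(\{x\})\le2|x|+2$.

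The primitive recursive functions in (a) can be replaced by any computable list of total functions. The restriction cannot be removed altogether.

\begin{proposition}\label{prop:diag}
For every UTM $U$ there are a UTM $U'$ and concepts $d_1,d_2,\dots$ with $\BTD_U(d_n)\ge n$ and $\BTD_{U'}(d_n)\le4$.
\end{proposition}

\begin{proof}
Choose computably, for each $n$, a marker $y_n$ and $n$ further instances, using no instance twice. Let $G_n$ consist of the $2^n$ concepts formed by $y_n$ and a subset of those $n$ instances. Order the $U$-programs by length and then lexicographically, and let $d_n$ be the member of $G_n$ whose first program comes last. Then $\BTD_U(d_n)\ge\TD(d_n,G_n)=n$.

Put $f(d_n)=1$ for all $n$, and $f=\infty$ elsewhere. The markers show that $f$ is admissible. To test it on $\varphi_e$, compute a $U$-program for $\varphi_e$. By asking about the programs up to that one, find the first program $p$ for $\varphi_e$ and the total programs up to $p$. Now $f(\varphi_e)=1$ if and only if, for some $n$, we have $\varphi_e\in G_n$ and each member of $G_n$ is computed by one of these total programs. This is a $\Sigma_2$ sentence. Lemma~\ref{lem:utm} gives $U'$.
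\end{proof}

\section{Invariance for regular languages (FSMs)}\label{sec:FSM}

Let $C$ now be the regular languages over a fixed finite alphabet, each given by a finite-state machine (FSM). For finitely many FSMs, the reachable states of their product give all joint label patterns, with a word for each. So equivalence is decidable, and for finite $F$ we can compute $\TD(c,F)$, a smallest teaching set and $r(F)$.

Call complexity measures $K_1,K_2,\dots:C\to\mathbb N$ {\em effectively listed} if each class $\{c:K_i(c)\le k\}$ is finite and FSMs for all its members can be computed from $i$ and $k$. Write $\BTD_{K_i}$ for the biased teaching dimension when the bias is a strictly decreasing function of $K_i$. A budget $f$ is {\em upper semicomputable} if the pairs $(c,t)$ with $f(c)\le t$ can be enumerated.

\begin{theorem}\label{thm:fsm}
The following hold for the class of regular languages.
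\begin{enumerate}
\item[(a)] Let $K_1,K_2,\dots$ be effectively listed, and let $a_1\le a_2\le\cdots$ be a computable sequence of positive integers with $\sum_i1/a_i\le1$. There is a bias $w$ with $\BTD_w\le4a_i(\BTD_{K_i}+1)$ for all $i$, for which the learner and an optimal teacher are computable.
\item[(b)] There is an admissible upper semicomputable budget $T\ge1$ such that every admissible upper semicomputable $f$ satisfies $T\le a_f(f+1)$ for some constant $a_f$. Any two such budgets agree up to a constant factor, and some bias has $\BTD_w\le4T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The values $\BTD_{K_i}(c)$ are computable uniformly in $i$. Since $a_i\ge i$, the budget $f=\min_ia_i(\BTD_{K_i}+1)$ is computable too. By Lemma~\ref{lem:min} and Theorem~\ref{thm:budget}, $g=4f-2$ is feasible. In Lemma~\ref{lem:order}, let $A_n$ be the languages of the first $n$ FSMs. Then every batch and its order are computable. The learner scans the resulting list for the first consistent language. The teacher finds the target in the list and computes a smallest example set that excludes its predecessors.

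(b) Run each enumerator of pairs $(c,t)$. After finitely many pairs it defines a budget that is finite on finitely many languages, so we can decide whether this budget is admissible. Stop the enumerator for good just before the first pair that would violate admissibility. The limit budget is admissible, since a violation would appear at a finite stage. An enumerator of an admissible budget is never stopped, because its approximations lie above that budget.

We thus obtain a uniformly upper semicomputable list $f_1,f_2,\dots$ of all admissible upper semicomputable budgets. By Lemma~\ref{lem:min}, $T=\min_i2^i(f_i+1)$ is as required. If $T'$ is another such budget, then $T\le a_{T'}(T'+1)\le2a_{T'}T'$, and symmetrically. Theorem~\ref{thm:budget} supplies the bias.
\end{proof}

For instance, consider the number of states of the smallest deterministic automaton, that of the smallest nondeterministic automaton, and the length of the shortest regular expression. By (a), one computable learner can be taught every regular language with $12(t+1)$ examples, where $t$ is the cost under whichever of the three measures suits that language best. By (b), the number $T(c)$ plays the role of Kolmogorov complexity. Up to constants, it bounds from below the cost under every effectively listed measure, and some bias attains it.

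\section{Discussion}

The dependence of teaching on the bias can be removed, up to constant factors, for any countable family of biases on a countable class. In this respect examples behave like running time. Each bias receives a share $1/a_i$ of them, and Theorem~\ref{thm:kraft} shows that the shares cannot add up to more than one. The constant $4$ is optimal in Theorem~\ref{thm:budget}. For Theorem~\ref{thm:inv} we have only shown that the best constant lies between $1$ and $4$.

The results also separate two purposes that a prior can serve. By Proposition~\ref{prop:occam}, no prior that dominates the universal prior can be optimal for teaching. Our biases draw the Boolean combinations of early concepts forward in the order, however long their shortest programs are, because two examples then exclude all earlier batches. Likewise, the trade-off between coverage and cost raised in \cite{HT} is governed, for a freely chosen learning bias, by the tail masses $\varepsilon_t$ and not by entropy.

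We have counted examples without regard to their length, and we have not bounded the time taken by teacher or learner. The machine of Theorem~\ref{thm:utm} has very long programs, and we do not claim a computable teacher or learner for it. It would be interesting to know how much invariance survives when both must run in polynomial time. Another open question is whether there is an invariance theorem for all learners that meet the Goldman--Mathias condition. Our proof does not extend to them, since it relies on every finite subclass having a least preferred concept.

\end{document}
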